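# Core Maintenance under Random Updates from a Known Edge Set: Sublinear Average Time by Robust Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Core numbers measure how deeply each vertex lies in the cohesive part of a graph. Under SETH, keeping them exact against adversarial edge updates is essentially as expensive as recomputing them. We prove that random updates allow a polynomial saving, with no assumption on the graph. A base graph and a set of candidate edges are arbitrary and known. An oblivious adversary decides at each step whether to insert or delete, and the candidate is chosen uniformly at random.

We give an always-correct algorithm with a one-time cost of $m^{3/2+o(1)}$, where $m$ bounds the size of the graph. Its expected amortized update time, averaged over the number $s\in\{0,\dots,m\}$ of candidates present, is $m^{1/2+o(1)}\sqrt\delta$. Here $\delta=O(\sqrt m)$ is a degeneracy parameter. The bound is $m^{1/2+o(1)}$ for bounded degeneracy and at most $m^{3/4+o(1)}$ in general. The averaging over $s$ cannot be dropped. On the same average, the algorithm keeps a peeling order with $m^{o(1)}$ vertex moves per update.

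## I. Introduction

The core number of a vertex is the largest $k$ for which the vertex lies in a subgraph of minimum degree at least $k$. It is a standard tool for finding cohesive groups and ranking vertices in large networks. In a static graph, all core numbers are found in linear time by repeatedly peeling a vertex of minimum degree [2], [3]. The *core maintenance* problem asks to keep them correct while edges are inserted and deleted.

Two obstacles arise. First, one update can change every core number, as when a path is closed into a cycle. Second, an insertion that changes nothing can still be expensive. To confirm that no core number has risen, an algorithm may have to search, or reorder, a large part of the graph. The second obstacle is the more serious one. Under the Strong Exponential Time Hypothesis (SETH), even a single core number cannot be maintained in $O(m^{1-\varepsilon})$ time per operation [7].

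Experiments give a different picture. Wang, Yu, Jin, Hua, Shi and Xie [1] process a batch of updates one matching at a time. They draw the updated edges at random, and they report small and stable costs per edge on very different graphs. This could be due to the structure of those graphs or to the randomness of the updates. We ask whether randomness alone is enough to beat recomputation, on every graph. We show that it is, provided that the algorithm knows the set from which the updates are drawn and the cost is averaged over the number of edges present.

The idea is to choose a peeling order that is likely to survive the coming insertions. We sample possible futures, and we peel a vertex only when it can be peeled in most of them. Waiting does almost no harm, because a vertex that fails in a constant fraction of short futures fails in nearly all slightly longer ones. For the same reason, a vertex that waits to the end is about to have its core number raised, and that rise pays for the work. The same samples guide all the waiting decisions, so the order could overfit them. Randomizing the decisions prevents this with $\tilde O(\sqrt m)$ samples.

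The contributions are the following. All of them concern the random update model of Section III.

- We give an exact algorithm for mixed insertions and deletions. Apart from a one-time cost of $m^{3/2+o(1)}$, an update made with $s$ candidates present has expected amortized cost at most $f(s)$. The average of $f$ over $\{0,\dots,m\}$ is at most $m^{1/2+o(1)}\sqrt\delta\le m^{3/4+o(1)}$ (Theorem 9).
- The algorithm maintains a peeling order with $m^{o(1)}$ expected amortized moves per update, on the same average.
- The amortized time bound applies when the edges of any known graph arrive in random order. It also applies to arbitrarily long mixed sequences started at a random density. An unknown candidate set of size at most $m$ can be learned at an extra cost of $O(m^2\log m)$ (Corollary 10).

Section II reviews earlier work, and Section III defines the model. Section IV develops the basic tools. Section V presents robust peeling, and Section VI uses it to maintain core numbers. Section VII concludes.

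## II. Related Work

Traversal algorithms for a single update were given by Li, Yu and Mao [4] and by Sarıyüce et al. [5]. Wang et al. [1] extended them to matchings. Zhang, Yu, Zhang and Qin [6] maintain a peeling order and repair it after each update. Theirs is the closest algorithm to ours, but it does not choose the order with future updates in mind. These methods handle a deletion in time proportional to the degrees of the vertices that change. For insertions their general guarantees are no better than recomputation.

Couto and Fernandes [7] proved conditional lower bounds for adversarial updates, including the one quoted above. Majewski and Pilipczuk [8] proved a SETH lower bound for amortized time that holds with bounded degeneracy and polynomial preprocessing. Polylogarithmic update time is known for approximate core numbers [9], [10], most recently with factor $2+\varepsilon$ [11].

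Our update model is essentially that of Alberts and Henzinger [12], with a fixed base graph added. Meir and Paz [13] study related smoothed models. We know of no earlier truly sublinear bound for exact core maintenance that allows insertions and holds on all graphs, even for random insertion order.

Several tools are borrowed. Release times resemble the levels of Even and Shiloach [14], and rebuilding on several time scales is standard. Lemma 1 is the sprinkling argument of Bollobás and Thomason [15]. Lemmas 4 and 5 adapt the sparse vector technique and composition from differential privacy [16], together with the principle that privacy prevents overfitting [17]–[19]. That principle has been used against adaptive adversaries in streaming and dynamic algorithms [20], [21]. We prove the versions that we need.

## III. Problem Definitions

All graphs are simple and undirected, on a fixed set $V$ of $n$ vertices. We write $d_G(v)$ for the degree of $v$ in $G$.

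**Definition 1 (Core Number).** The core number $core_G(v)$ is the largest $k$ such that $v$ lies in a subgraph of $G$ with minimum degree at least $k$. The *degeneracy* of $G$ is its largest core number.

**Definition 2 (Peeling Order).** A peeling order lists $V$ by nondecreasing core number so that each vertex $v$ has at most $core_G(v)$ later neighbors. A *move* takes one vertex out of the list and reinserts it elsewhere.

**Definition 3 (Instance).** An instance consists of a set $B$ of base edges, a set $U$ of *candidates*, and a size bound $m$. Each candidate names a pair of vertices. For $X\subseteq U$, the graph $G(X)$ has the edges of $B$ and the pairs named in $X$.

The algorithm is given the instance. We assume that $|U|\le m^{O(1)}$ and that the $i$-th candidate can be found in polylogarithmic time. Thus $U$ may be implicit, such as the set of all vertex pairs. Several candidates may name the same pair, which allows non-uniform edge probabilities.

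**Definition 4 (Random Updates).** A *pattern* is a sequence $s_0,\dots,s_T$ in $\{0,\dots,|U|\}$ with $|s_t-s_{t-1}|=1$ and $n+|B|+s_t\le m$. It is fixed in advance and is not shown to the algorithm. The set $X_0$ is a uniformly random $s_0$-subset of $U$. If $s_t>s_{t-1}$, step $t$ adds a uniformly random absent candidate. Otherwise it removes a uniformly random present one. After each step, the algorithm must store all core numbers of $G_t=G(X_t)$.

By symmetry, $X_t$ is a uniformly random $s_t$-subset. Every $G_t$ satisfies $\sum_v(d_{G_t}(v)+1)\le 2m$.

Let $\delta$ be one plus the expected degeneracy of $G(X)$, where $X$ is uniform of size $\min\{2m,|U|\}$. This graph has at most $3m$ edges, so $\delta=O(\sqrt m)$. Also, $\delta$ is at most one plus the degeneracy of $G(U)$.

**Definition 5 (Future).** A *future of length $h$ at $X$* is a uniformly random subset of $U\setminus X$ of size $\min\{h,|U\setminus X|\}$.

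We assume that $m$ exceeds a large absolute constant. The notation $\tilde O$ hides powers of $\log m$, and the $o(1)$ terms depend only on $m$.

## IV. Theoretical Basis

We first compare futures of different lengths. We then introduce schedules, which express the cost of an insertion through the vertices that it delays.

### A. Short Futures and Long Futures

A property of sets is *decreasing* if it passes to subsets.

**Lemma 1.** *Fix $X\subseteq U$.*

*(i) Let $Y\subseteq U\setminus X$ be a random set of size at most $h$ whose law is invariant under permutations of $U\setminus X$. Then $Y$ can be coupled with a future of length $h$ that contains it.*

*Let $a(h)$ be the probability that a future of length $h$ has a given decreasing property.*

*(ii) The function $a$ is nonincreasing, and $a(rh)\le a(h)^r$ for every integer $r\ge1$.*

*(iii) If $1\le h\le H$ and $a(H)\ge 0.1$, then $1-a(h)\le \frac{6h}{H}(1-a(H))$.*

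*Proof.* For (i), pad $Y$ with uniformly random further elements. This also shows that $a$ is nonincreasing.

The union of $r$ independent futures of length $h$ has the property with probability at least $a(rh)$, by (i). It has the property only if all $r$ futures do. This proves (ii).

For (iii), take $r=\lfloor H/h\rfloor\ge H/(2h)$. Since $-\ln x\le 3(1-x)$ on $[0.1,1]$,
$$1-a(h)\le-\ln a(h)\le \frac{-\ln a(H)}{r}\le \frac{3(1-a(H))}{r}.\qquad\blacksquare$$

### B. Schedules and Late Vertices

For a graph $F$, a set $P\subseteq V$ and an integer $k$, repeatedly remove any vertex of $P$ whose remaining degree is at most $k$. Let $\mathrm{Rem}(F,P,k)$ be the set removed. A removable vertex stays removable, so this set does not depend on the choices made. The following properties are immediate.

- **(P1)** $\mathrm{Rem}(F,P,k)$ grows with $P$ and $k$, and shrinks when edges are added to $F$.
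- **(P2)** It is contained in $\{v:core_F(v)\le k\}$, with equality if $P$ contains that set.
- **(P3)** If $P\subseteq Q$ and every vertex of $Q\setminus P$ has more than $k$ neighbors outside $\mathrm{Rem}(F,P,k)$, then $\mathrm{Rem}(F,Q,k)=\mathrm{Rem}(F,P,k)$.

**Definition 6 (Schedule).** A schedule with period $D$ gives each vertex an integer *release time* $\sigma(v)\ge0$. The *phase* of a time $\tau$ is $\lfloor\tau/D\rfloor$. The set removed from $F$ by time $\tau$ is
$$R^\sigma_\tau(F)=\mathrm{Rem}\big(F,\{u:\sigma(u)\le\tau\},\lfloor\tau/D\rfloor\big),\qquad R^\sigma_{-1}(F)=\emptyset .$$
A vertex is *ready* at $\tau$ if it has at most $\lfloor\tau/D\rfloor$ neighbors outside $R^\sigma_{\tau-1}(F)$. It is *late* in $F$ if it is not ready at its release time.

These times index the peeling process and are unrelated to the update steps. By (P1), readiness is a decreasing property of the edge set. A vertex that is not late is removed at its release time.

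**Definition 7 (Fitting and Certifying).** A schedule *fits* $G$ if every $v$ is released in phase $core_G(v)$. Let $out(v)$ count the neighbors $u$ of $v$ in $G$ with $\sigma(u)\ge\sigma(v)$. The vertex $v$ is *overloaded* if $out(v)>core_G(v)$. A schedule *certifies* $G$ if it fits $G$ and no vertex is overloaded.

Sorting by the release times of a certifying schedule gives a peeling order. An overloaded vertex is late in every supergraph of $G$.

Below, an *operation* is an arithmetic step, an access to a dictionary or priority queue, or a query for $\sigma(v)$ or $out(v)$. Each will take $\tilde O(1)$ time.

**Lemma 2.** *Let $\sigma$ fit $G$, and suppose that the overloaded vertices are listed. Let $F$ be $G$ with $z$ extra edges. The removal process in $F$ can be simulated, and all changes of core numbers found, in*
$$O\Big(1+z+\sum_{v\text{ late in }F}(d_G(v)+1)\Big)$$
*operations.*

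*Proof.* Since $core_G\le core_F$, every vertex with $core_F(v)\le k$ is released by the end of phase $k$. By (P2), each vertex $v$ is removed in phase $core_F(v)$. Hence only late vertices can change their core numbers.

Removal at the release time is the default and needs no work. Just before time $\sigma(v)$, the remaining degree of $v$ is the sum of three terms:

- the value $out(v)$;
- the number of extra edges to vertices $u$ with $\sigma(u)\ge\sigma(v)$;
- the number of late neighbors that were released earlier and are not yet removed.

It therefore suffices to examine overloaded vertices, endpoints of extra edges, and neighbors of late vertices. We do so in order of release time. All readiness tests at a given time precede the removals at that time.

When $v$ is found late, we scan its neighbors, increase a counter at each unreleased one, and queue that neighbor for examination. From then on we store the remaining degree of $v$. It decreases when a neighbor is removed. If that neighbor is not late, this happens at its queued examination. If it is late, this happens in a second scan made at its removal, which also restores the counters.

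A late vertex is removed once its stored degree is at most the current phase. To account for phase changes, it keeps one queue entry at the start of the phase equal to that degree. Each late vertex thus costs $O(d_F(v)+1)$ operations. ∎

The next lemma transfers a schedule to a new graph.

**Lemma 3.** *Let $\sigma$ have period $D$ and fit $G$, and let $G'$ be any graph. Call $v$ changed if $core_{G'}(v)\ne core_G(v)$. Define the relocated schedule by $\tilde\sigma(v)=D\cdot core_{G'}(v)$ for changed $v$, and $\tilde\sigma(v)=\sigma(v)$ otherwise.*

*Then $\tilde\sigma$ fits $G'$. For every $F\supseteq G'$, an unchanged vertex that is late in $F$ under $\tilde\sigma$ is also late in $F$ under $\sigma$.*

*Proof.* The first assertion is clear. By (P2), every $u\in R^\sigma_\tau(F)$ has $core_{G'}(u)\le core_F(u)\le\lfloor\tau/D\rfloor$. So $\tilde\sigma(u)\le\tau$, whether or not $u$ changed. The removals that produce $R^\sigma_\tau(F)$ are therefore allowed under $\tilde\sigma$. Hence $R^\sigma_\tau(F)\subseteq R^{\tilde\sigma}_\tau(F)$ for all $\tau$. ∎

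For the current set $X$ and a future $Z$ of length $h$ at $X$, we write
$$\ell_\sigma(v,h)=\Pr[v\text{ is late in }G(X\cup Z)\text{ under }\sigma],$$
$$up(v,h)=\Pr[core_{G(X\cup Z)}(v)>core_{G(X)}(v)].$$

## V. Robust Peeling

This section takes a schedule $\sigma$ that fits $G=G(X)$ and a horizon $H\le m$, and produces a schedule $\sigma'$ that certifies $G$. In long futures $\sigma'$ is essentially as good as $\sigma$. In short futures its lateness probabilities fall in proportion to the length, except at vertices whose core numbers are about to rise.

Put
$$M=2n+2,\qquad \beta=1/m,\qquad L=\lceil 10\ln(2m^2)\rceil,$$
so that $(n+1)0.9^L\le\beta$. We assume that the period $D$ of $\sigma$ is at most $nM^{\sqrt{\log_2 m}}$. Put
$$q=n^2M^{1+\sqrt{\log_2 m}},\qquad \gamma=\frac{\beta}{13q},\qquad \lambda=10+10\ln(1/\gamma),$$
$$N_0=\lceil 6\lambda^2\sqrt m\,\rceil,\qquad N_k=\Big\lceil \frac{N_0}{\sqrt{k+1}}\Big\rceil,\qquad \varphi(x)=\frac1{1+e^{\lambda(x-1/2)}}.$$
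Thus $N_0=\tilde O(\sqrt m)$.

**Algorithm.** The new period is $MD$. Each old time $i$ becomes a *slot* of times $Mi,\dots,Mi+M-1$, which lies in the same phase. A vertex $v$ becomes *due* at time $M\sigma(v)$. The last $n$ times of each phase are *closing times*, and all others are *ordinary*. Readiness at $\tau$ depends only on earlier releases, so it can be tested while $\sigma'$ is being built.

> **Algorithm 1: Refine$(\sigma,X,H)$**
>
> 1. Draw independent futures $Z_1,\dots,Z_{N_0}$ of length $H$ at $X$.
> 2. Go through the times $\tau$ in increasing order. Let $k$ be the phase of $\tau$.
>    - If $\tau$ is ordinary, consider each unreleased vertex $v$ with $M\sigma(v)\le\tau$. Let $x$ be the fraction of indices $i\le N_k$ for which $v$ is not ready at $\tau$ in $G(X\cup Z_i)$. Toss a coin, and release $v$ if it succeeds. The success probability is $1$ if $x=0$, is $0$ if $x=1$, and is $\varphi(x)$ otherwise.
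>    - If $\tau$ is a closing time and some vertex of core number $k$ is unreleased, release the least such vertex that has at most $k$ unreleased neighbors in $G$.

A vertex is *postponed* if it is not released when it becomes due. It is a *leftover* if it is released at a closing time.

The closing rule always finds a vertex, since otherwise the unreleased vertices would induce a subgraph of minimum degree greater than $k$. So $\sigma'$ fits $G$. A leftover is not overloaded, by the closing rule. Any other vertex was ready in some supergraph of $G$ when it was released, so it is not overloaded either. Thus **$\sigma'$ always certifies $G$**.

**Performance Analysis.** The *ideal run* uses probability $\varphi(x)$ also at $x=0$ and $x=1$. Its *transcript* $\mathcal T$ is the sequence of coin outcomes, which determines $\sigma'$.

Each vertex tosses coins only in its own phase, so at most $q$ pairs $(v,\tau)$ can have a coin. The ideal probabilities differ from the actual ones by at most $e^{-\lambda/2}\le\gamma/2$. We allow a further error of $\gamma/2$ per random draw for finite precision. The two runs can then be coupled to agree except with probability $q\gamma$.

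We first show that a used sample behaves like a fresh one.

**Lemma 4.** *Let $Z$ be an independent future of length $H$. For every index $i$ and every set $\mathcal E$ of transcript–future pairs, the ideal run satisfies*
$$\Pr[(\mathcal T,Z)\in\mathcal E]\le e^{0.1}\Pr[(\mathcal T,Z_i)\in\mathcal E]+\gamma .$$
*The same holds with $Z$ and $Z_i$ exchanged.*

*Proof.* Fix two sample vectors $S,S'$ that differ in one coordinate. Let $P_S,P_{S'}$ be the resulting laws of $\mathcal T$. Put $\eta_v=\lambda/N_{core_G(v)}$. Since $\sum_v(core_G(v)+1)\le2m$,
$$16\lambda^2\sum_v\eta_v^2\le\frac{32\lambda^4m}{N_0^2}\le1. \tag{1}$$
In particular, $\lambda\eta_v\le1/4$.

Fix a transcript prefix, and consider the next coin $b\in\{0,1\}$, tossed by $v$. Under $S$ its law is $e^{zb-A(z)}$, where $z=\lambda(1/2-x)$ and $A(z)=\ln(1+e^z)$. Its success probability is $p=A'(z)$. Under $S'$ the parameter is $z-a$ for some $|a|\le\eta_v$.

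Let $\rho$ be the likelihood ratio of this coin under $S$ and $S'$, and put $y=\lambda^2\eta_v^2\le1/16$. We have $A''(z+u)\le A'(z+u)\le e^{|u|}p$. By Taylor's formula, with expectations taken under $S$,
$$\ln\mathbb E\rho^\lambda=A(z+\lambda a)-A(z)+\lambda\big(A(z-a)-A(z)\big)\le e^{1/4}yp .$$
Hence $\mathbb E\rho^\lambda\le1+2yp$. When $b=1$ we have $\rho^\lambda\ge e^{-\lambda\eta_v}\ge3/4$. Since $1-e^{-16y}\ge8y$,
$$\mathbb E\big[\rho^\lambda e^{-16yb}\big]\le1+2yp-\tfrac34\,p\,(1-e^{-16y})\le1 .$$

Multiply these conditional inequalities over all coins. Each vertex succeeds at most once, so (1) gives
$$\mathbb E\big[(P_S(\mathcal T)/P_{S'}(\mathcal T))^\lambda\big]\le e .$$
By Markov's inequality, the ratio exceeds $e^{0.1}$ with probability at most $e^{1-\lambda/10}=\gamma$. Therefore $P_S(\mathcal B)\le e^{0.1}P_{S'}(\mathcal B)+\gamma$ for every set $\mathcal B$ of transcripts.

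Now let $S$ be the random sample vector, and obtain $S'$ by replacing $Z_i$ with $Z$. The pair $(\mathcal T(S),Z)$ has the same law as $(\mathcal T(S'),Z_i)$. Condition on $S$ and $Z$. Apply the last inequality in both directions to $\mathcal B=\{\mathcal T:(\mathcal T,Z_i)\in\mathcal E\}$, and average. ∎

Given the transcript, let $\pi(v,\tau)$ be the probability that $v$ is not ready at $\tau$ in a fresh future of length $H$. Call a run *accurate* if $\pi(v,\tau)\le0.9$ at every successful coin and $\pi(v,\tau)\ge0.1$ at every failed coin.

**Lemma 5.** *Algorithm 1 is accurate with probability at least $1-\beta$.*

*Proof.* Consider the ideal run and fix $(v,\tau)$. Let $\mathcal A$ be the event that this coin is tossed, succeeds, and has $\pi(v,\tau)>0.9$. The transcript determines $\mathcal A$. A coin with $x>0.6$ succeeds with probability at most $e^{-\lambda/10}=\gamma/e$. Averaging Lemma 4 over $i\le N_{core_G(v)}$ gives
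$$0.9\Pr[\mathcal A]\le e^{0.1}\,\mathbb E[\mathbf 1_{\mathcal A}\,x]+\gamma\le e^{0.1}\big(0.6\Pr[\mathcal A]+\gamma/e\big)+\gamma .$$
Hence $\Pr[\mathcal A]\le6\gamma$. Failed coins are symmetric. A union bound and the coupling give total error at most $12q\gamma+q\gamma=\beta$. ∎

The next lemma is the main structural step.

**Lemma 6.** *In an accurate run, every vertex $v$ satisfies the following.*

*(a) If $v$ is postponed, then $\ell_\sigma(v,LH)\ge1-\beta$.*

*(b) For $h\ge LH$, we have $\ell_{\sigma'}(v,h)\le\ell_\sigma(v,h)+\beta$.*

*(c) For $1\le h\le LH$,*
$$\ell_{\sigma'}(v,h)\le\frac{6h}{H}\big(\ell_\sigma(v,LH)+\beta\big)+2\,up(v,LH).$$

*Proof.* Fix the run. Let $F=G(X\cup Z)$, where $Z$ is a fresh future of length $h\ge LH$.

Consider slot $i$, and let $k$ be its phase. The $n+1$ times $Mi+1,\dots,Mi+n+1$ are ordinary, so at one of them, say $\tau$, no vertex is released. Let $P$ be the set released before $\tau$, and let $Q=\{u:\sigma(u)\le i\}$. Then $P\subseteq Q$ and $R^{\sigma'}_{\tau-1}(F)=\mathrm{Rem}(F,P,k)$.

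Every vertex of $Q\setminus P$ tosses a failed coin at $\tau$. By accuracy and Lemma 1(ii), it is ready at $\tau$ in $F$ with probability at most $0.9^L$. If none of these vertices is ready, (P3) applies. The set released by the end of the slot lies between $P$ and $Q$. Hence, with probability at least $1-n\,0.9^L$,
$$R^\sigma_i(F)=R^{\sigma'}_{Mi+M-1}(F)=\mathrm{Rem}(F,P,k). \tag{2}$$

Apply (2) with $i=\sigma(v)-1$. (If $\sigma(v)=0$, both removed sets are empty.) Except with probability $n\,0.9^L$, the vertex $v$ is late under $\sigma$ exactly when it is not ready at its due time under $\sigma'$. This proves (b) if $v$ is not postponed.

If $v$ is postponed, its first coin failed. It is then ready at its due time in $F$ with probability at most $0.9^L$. So $\ell_\sigma(v,h)\ge1-(n+1)0.9^L\ge1-\beta$. This proves (a) and the remaining case of (b).

For (c), suppose first that $v$ is a leftover of phase $k$. Apply (2) to the last slot of that phase, with a future of length $LH$. By (P2), its left side is $\{u:core_F(u)\le k\}$. Its right side does not contain $v$, because $v\notin P$. Thus $up(v,LH)\ge1/2$, and (c) holds.

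Otherwise $v$ was released by a successful coin, so $\ell_{\sigma'}(v,H)\le0.9$. Lemma 1(iii) for $h\le H$, and monotonicity for $H<h\le LH$, give
$$\ell_{\sigma'}(v,h)\le\frac{6h}{H}\,\ell_{\sigma'}(v,LH).$$
Now apply (b). ∎

Algorithm 1 can be run without visiting all times or all vertices. Define the *weight*
$$w_G(v)=(d_G(v)+1)\,N_{core_G(v)} .$$

**Lemma 7.** *Suppose that the overloaded vertices of $\sigma$ are listed. The new release times of the postponed vertices, and all changed values of $out$, can be computed in*
$$\tilde O\Big(N_0H+\sum_v w_G(v)\,\ell_\sigma(v,LH)\Big)$$
*expected operations. The expected number of postponed vertices is $O(1+\sum_v\ell_\sigma(v,LH))$.*

*Proof.* An order-statistics tree on $X$ lets us draw the samples in $\tilde O(N_0H)$ operations. For each sample, run the simulation of Lemma 2 with the due times as default release times. Treat a postponed vertex as a late vertex that may not be removed until it is released. The simulations share one event queue. Simulation $i$ stops at the first phase $k$ with $N_k<i$.

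If no simulation finds $v$ unready at its due time, then $x=0$ and $v$ is released by default. Otherwise we toss its coin.

A postponed vertex of phase $k$ is tracked in all $N_k$ running simulations, so its value of $x$ is known. Within the phase this value only decreases, and it changes at most $N_k$ times. Between changes its coins are identically distributed. We replace them by one geometric waiting time, redrawn at each change. Closing times and changes to $out$ need only scans of the neighbors of postponed vertices.

Up to logarithmic factors, the cost is therefore
$$N_0H+\sum_v(d_G(v)+1)\sum_{i\le N_{core_G(v)}}\mathbf 1\big[v\text{ is postponed, or is late in }G(X\cup Z_i)\text{ under }\sigma'\big].$$

By Lemmas 5 and 6(a), $v$ is postponed with probability at most $2\ell_\sigma(v,LH)+\beta$. By Lemma 4 and the coupling with the ideal run, $v$ is late for $Z_i$ with probability at most $e^{0.1}\,\mathbb E\,\ell_{\sigma'}(v,H)+O(\beta)$. By monotonicity and Lemmas 5 and 6(b), this is $O(\ell_\sigma(v,LH)+\beta)$. Finally, $\beta\sum_vw_G(v)\le2N_0$ and $\beta n\le1$. ∎

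## VI. Core Maintenance under Insertions and Deletions

We apply Algorithm 1 on a decreasing sequence of time scales. Let $K=2^{\lceil\sqrt{\log_2m}\rceil}$, and let $J$ be the largest integer with $2LK^J\le m$. Then $1\le J\le\sqrt{\log_2m}$. Put
$$\Delta_j=K^{J-j}\quad(0\le j\le J),\qquad H_j=\Delta_{j-1}=K\Delta_j\quad(1\le j\le J).$$

**Algorithm.** Level $j$ holds a schedule $\sigma_j$ of period $nM^j$. It is rebuilt every $\Delta_j$ steps, and it certifies the graph at the step when it was built. Since $\Delta_J=1$, the last level certifies the current graph after every step. At step $0$ we compute the core numbers and build all levels.

> **Algorithm 2: Update at step $t$**
>
> 1. If an edge is inserted, find the new core numbers by applying Lemma 2 to $\sigma_J$.
> 2. If an edge is deleted, start from the old core numbers $c$. While some $v$ has fewer than $c(v)$ neighbors $u$ with $c(u)\ge c(v)$, decrease $c(v)$ by one.
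> 3. If $\Delta_0$ divides $t$, compute a peeling order $v_0,\dots,v_{n-1}$ from scratch. Set $\sigma_0(v_i)=n\cdot core_{G_t}(v_i)+i$.
> 4. For $j=1,\dots,J$, if $\Delta_j$ divides $t$: relocate $\sigma_{j-1}$ to $G_t$ as in Lemma 3, call the result $\tilde\sigma_j$, and set $\sigma_j=\mathrm{Refine}(\tilde\sigma_j,X_t,H_j)$.

Line 2 is the usual deletion procedure [4], [5]. The values $c$ remain upper bounds, because a vertex with $c(v)=core_{G_t}(v)$ has enough such neighbors. At termination, each set $\{v:c(v)\ge k\}$ induces minimum degree at least $k$, so $c$ is exact. One edge changes each core number by at most one. If the neighbor counts are stored, line 2 costs $O(d(v)+1)$ per changed vertex. The same cost keeps the counts current after an insertion.

Each level stores only those release times and values of $out$ that differ from the previous level, after scaling times by $M$. A query then takes $\tilde O(1)$ time. Each level also records the updates since it was built and the vertices whose core numbers now differ.

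Relocation leaves level $j-1$ intact. It applies fewer than $H_j$ edge updates to $out$ and then scans the neighbors of the changed vertices. Every overloaded vertex is touched in this process, so the list needed in Lemma 7 is obtained at no extra cost.

**Performance Analysis.** We bound time and moves together, using two systems of weights.

| | weight $w_F(v)$ | scale $W$ | potential $\Psi(F)$ |
|---|---|---|---|
| time | $(d_F(v)+1)N_{core_F(v)}$ | $N_0$ | $\sum_v(d_F(v)+1)\sum_{k<core_F(v)}N_k$ |
| moves | $1$ | $1$ | $\sum_v core_F(v)$ |

In both systems, the total weight of $G_t$ is at most $2mW$. Each vertex's term in $\Psi$ is nondecreasing when edges are added. If $F\subseteq F'$ and the core number of $v$ rises, its term increases by at least $(d_{F'}(v)+1)N_{core_F(v)}$ in the first system, and by at least $1$ in the second. We call this the *rise bound*.

Let $\psi(s)=\mathbb E\,\Psi(G(X))$ for a uniformly random $s$-subset $X$, with $s$ truncated to $[0,|U|]$. The function $\psi$ is nondecreasing. Define
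$$g(s)=W+\sum_{j=1}^J\frac{\psi(s+2LH_j)-\psi(s-2LH_j)}{H_j}.$$

Fix a step $t$. Let $t_j$ be the largest multiple of $\Delta_j$ that is at most $t$. Write $X^j=X_{t_j}$ and $G^j=G_{t_j}$, and let $\tilde\sigma_j,\sigma_j$ be the schedules built at step $t_j$. With futures taken at $X^j$, define
$$\Phi_j(h)=\mathbb E\sum_v w_{G^j}(v)\,\ell_{\sigma_j}(v,h),\qquad \theta_j=\sup_{h\ge\Delta_j}\frac{\Phi_j(h)}{h}.$$
Define $\tilde\Phi_j$ in the same way from $\tilde\sigma_j$. Let $C_j$ be the expected weight, in $G^j$, of the vertices whose core numbers differ between $G^{j-1}$ and $G^j$.

**Lemma 8.** *In both systems, $\theta_j\le m^{o(1)}g(s_t)$ for $0\le j\le J$. For $1\le j\le J$,*
$$C_j+\tilde\Phi_j(LH_j)\le m^{o(1)}\Delta_j\,g(s_t).$$

*Proof.* Fix $j\ge1$, and write $s=s_t$, $g=g(s)$ and $H=H_j$. Fewer than $H$ steps separate $t_{j-1}$ from $t$.

*Changed vertices.* Let $G^\cup=G(X^{j-1}\cup X^j)$. For a changed vertex, take whichever of $G^{j-1}$ and $G^j$ gives it the smaller core number. Its core number rises from that graph to $G^\cup$. Since $N_k$ is nonincreasing, the rise bound shows that the changed vertices have total weight at most
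$$2\Psi(G^\cup)-\Psi(G^{j-1})-\Psi(G^j).$$
The set $X^{j-1}\cup X^j$ has a permutation-invariant law and size at most $s+H$. Each of its two parts has size at least $s-H$. By Lemma 1(i),
$$C_j\le2\big(\psi(s+H)-\psi(s-H)\big)\le2Hg. \tag{3}$$
The rise bound also gives, for futures at $X^j$,
$$\mathbb E\sum_v w_{G^j}(v)\,up(v,LH)\le\psi(s_{t_j}+LH)-\psi(s_{t_j})\le Hg. \tag{4}$$

*Relocation.* Condition on everything up to the construction of $\sigma_{j-1}$. Let $Z$ be a future of length $h$ at $X^j$, and put $Y=(X^j\cup Z)\setminus X^{j-1}$. The pattern is fixed and later updates are fresh uniform choices. So the conditional law of $Y$ is invariant under permutations of $U\setminus X^{j-1}$, and $|Y|\le h+H$.

Suppose that an unchanged vertex is late in $G(X^j\cup Z)$ under $\tilde\sigma_j$. By Lemma 3 it is late there under $\sigma_{j-1}$. It is therefore late in the supergraph $G(X^{j-1}\cup Y)$.

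Each inserted edge increases the total weight of the unchanged vertices by at most $2W$. Lemma 1(i) and (3) give, for $h\ge H$,
$$\tilde\Phi_j(h)\le\Phi_{j-1}(h+H)+2WH+C_j\le2h\,\theta_{j-1}+4Hg. \tag{5}$$

*Refinement.* Lemma 5 holds for every input of Algorithm 1. So inaccurate runs contribute at most $\beta\cdot2mW=2W$ to $\Phi_j(h)$. For $h\ge LH$, Lemma 6(b) gives
$$\Phi_j(h)\le\tilde\Phi_j(h)+4W.$$
For $\Delta_j\le h\le LH$, Lemma 6(c) and (4) give
$$\Phi_j(h)\le\frac{6h}{H}\big(\tilde\Phi_j(LH)+2W\big)+2Hg+2W.$$
Substitute (5) and divide by $h$. Using $W\le g$ and $H/h\le K$, we get
$$\theta_j\le12L\,\theta_{j-1}+40Kg .$$

At level $0$ we have $\theta_0\le2mW/\Delta_0\le4LKg$, by the choice of $J$. Hence $\theta_j=O((12L)^{J+1}Kg)$. The factor $(12L)^{J+1}K$ is $\exp(O(\sqrt{\log m}\,\log\log m))=m^{o(1)}$. The second assertion now follows from (3) and (5). ∎

**Theorem 9.** *Algorithm 2 maintains the exact core numbers and a peeling order, for all updates and all outcomes of its coins. For every instance there are nonnegative functions $f,f'$ on $\{0,\dots,m\}$ with*
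$$\frac1{m+1}\sum_{s=0}^m f(s)\le m^{1/2+o(1)}\sqrt\delta\le m^{3/4+o(1)},\qquad \frac1{m+1}\sum_{s=0}^m f'(s)\le m^{o(1)},$$
*such that the following hold under random updates with any pattern $s_0,\dots,s_T$.*

*(i) The expected total time, including initialization, is at most $m^{3/2+o(1)}+\sum_{t=0}^Tf(s_t)$.*

*(ii) The expected number of moves in the peeling order is at most $m^{1+o(1)}+\sum_{t=0}^Tf'(s_t)$.*

*Proof.* We first prove correctness. Suppose that $\sigma_J$ certifies $G_{t-1}$. Then lines 1 and 2 find the core numbers of $G_t$. Each relocated schedule fits $G_t$, and Algorithm 1 turns it into one that certifies $G_t$. The claim follows by induction. The peeling order sorts the vertices by $\sigma_J$, with ties broken by vertex index.

For (i), use the time weights. An inserted candidate is a future of length $1$. By Lemmas 2 and 8, line 1 costs $m^{o(1)}g(s_{t-1})$ in expectation. By the rise bound, line 2 and the bookkeeping cost $\tilde O(1+|\Psi(G_t)-\Psi(G_{t-1})|)$. The expectation of this difference is $|\psi(s_t)-\psi(s_{t-1})|\le Kg(s_t)$.

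Consider one construction of level $j\ge1$. By Lemma 7 its expected cost, including relocation, is
$$\tilde O\big(N_0H_j+C_j+\tilde\Phi_j(LH_j)\big).$$
By Lemma 8, this is at most $m^{o(1)}\Delta_jg(s_t)$ for each of the $\Delta_j$ steps $t$ during which the schedule is in use. Averaging over those steps charges $m^{o(1)}g(s_t)$ to each. Level $0$ costs $O(m)\le m^{o(1)}\Delta_0$ and is charged in the same way.

The last construction at each level may serve fewer steps. Each of these $J+1$ constructions costs $\tilde O(N_0m)$, which gives the additive term. This proves (i) with $f=m^{o(1)}g$.

For (ii), use unit weights, and divide release times by the period of their schedule. The resulting key of a vertex is the same at levels $j-1$ and $j$ unless the vertex was relocated or postponed. Each such entry causes at most two moves, one when its level is built and one when it is discarded.

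By Lemma 7, a construction of level $j\ge1$ has $O(1+C_j+\tilde\Phi_j(LH_j))$ such entries in expectation. A construction of any level has at most $n$. The same charging proves (ii) with $f'=m^{o(1)}g$.

It remains to average $g$. For $a=2LH_j\le m$, telescoping gives
$$\sum_{s=0}^m\big(\psi(s+a)-\psi(s-a)\big)\le2a\,\psi(2m).$$
Hence $\sum_{s=0}^mg(s)\le(m+1)W+4LJ\,\psi(2m)$.

A graph $F=G(X)$ with $|X|\le2m$ has $\sum_v(d_F(v)+1)\le6m$. For unit weights this gives $\psi(2m)\le6m$. For time weights, $\sum_{k<d}N_k\le4N_0\sqrt d$ for all $d\le n$. Jensen's inequality then gives $\psi(2m)\le24mN_0\sqrt\delta$. Since $N_0=\tilde O(\sqrt m)$, both averages are as stated. ∎

**Corollary 10.** *The following hold under random updates.*

*(a) If no value occurs more than $r$ times in the pattern, the expected total time is at most $r\,m^{3/2+o(1)}\sqrt\delta$. The case $r=1$ covers inserting the edges of any known graph in random order, and inserting random candidates into any base graph.*

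*(b) Let $G^*$ be a graph with $e$ edges, degeneracy $d$ and no isolated vertices. Take $B=\emptyset$, $U=E(G^*)$ and $m=3e$. Fix any sequence of $T\ge1$ operation types along which the number of edges varies by at most $e/2$. Choose the initial size uniformly among those for which the sequence is feasible. Then the expected total time is at most*
$$m^{3/2+o(1)}+T\cdot m^{1/2+o(1)}\sqrt d .$$

*(c) If $|U|\le m$, the candidates need not be given in advance. The time bound of Theorem 9 then holds with an additional term $O(m^2\log m)$.*

*Proof.* For (a), use $\sum_tf(s_t)\le r\sum_sf(s)$.

For (b), there are at least $e/2$ feasible initial sizes. So each $s_t$ takes any given value with probability at most $2/e$. Also $\delta\le d+1$.

For (c), recompute from scratch until $\lceil10m\ln m\rceil$ insertions have occurred, and record every candidate seen. This takes $O(m\log m)$ steps, and the pattern determines the step at which it ends. Each insertion picks a given absent candidate with probability at least $1/m$. So some candidate is missed with probability at most $m^{-9}$.

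Now start Algorithm 2 with the recorded set. If nothing was missed, it behaves as in Theorem 9. Otherwise it is still correct, and each step costs $O(m^2)$. This adds $O(m^{-7})$ per step in expectation. ∎

**Discussion.** The averaging over $s$ is necessary for any algorithm that stores the core numbers explicitly. Let $B=\emptyset$, let $U$ be the edge set of an $n$-cycle, and let the pattern alternate between $n$ and $n-1$. Every update then changes all $n$ core numbers. Theorem 9 shows that such expensive sizes are rare among $0,\dots,m$. Its guarantee is weaker when the pattern is confined to few sizes, as it must be when $|U|$ is very small.

## VII. Conclusion

Under random updates from a known candidate set, exact core numbers can be maintained on every graph in truly sublinear expected amortized time, on average over the number of candidates present. A peeling order can be kept with $m^{o(1)}$ moves per update on the same average. The algorithm is sequential and has not been implemented.

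We do not claim that the exponent is optimal. For bounded degeneracy, the only polynomial factor in the update time is the number of samples needed to avoid overfitting. It is open whether that factor can be removed. It is also open whether a similar bound holds for a single random-order pass over an unknown graph.

## References

[1] N. Wang, D. Yu, H. Jin, Q.-S. Hua, X. Shi, X. Xie. Core maintenance in dynamic graphs: a parallel approach based on matching. arXiv:1703.03900, 2017.

[2] D. W. Matula, L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.

[3] V. Batagelj, M. Zaveršnik. An $O(m)$ algorithm for cores decomposition of networks. arXiv:cs/0310049, 2003.

[4] R.-H. Li, J. X. Yu, R. Mao. Efficient core maintenance in large dynamic graphs. *IEEE TKDE*, 2014.

[5] A. E. Sarıyüce, B. Gedik, G. Jacques-Silva, K.-L. Wu, Ü. V. Çatalyürek. Incremental $k$-core decomposition: algorithms and evaluation. *VLDB J.*, 2016.

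[6] Y. Zhang, J. X. Yu, Y. Zhang, L. Qin. A fast order-based approach for core maintenance. *ICDE*, 2017.

[7] Y. S. Couto, C. G. Fernandes. Hardness of dynamic core and truss decompositions. arXiv:2509.13584, 2025.

[8] K. Majewski, M. Pilipczuk. SETH-based lower bound for dynamic degeneracy. arXiv:2609.16303, 2026.

[9] B. Sun, T.-H. H. Chan, M. Sozio. Fully dynamic approximate $k$-core decomposition in hypergraphs. *ACM TKDD*, 2020.

[10] Q. C. Liu, J. Shi, S. Yu, L. Dhulipala, J. Shun. Parallel batch-dynamic algorithms for $k$-core decomposition and related graph problems. *SPAA*, 2022.

[11] Q. De Man, L. Dhulipala, K. N. Gowda, Z. Wang. Batch-dynamic coreness and applications with logarithmic work via balanced pressures. arXiv:2611.24905, 2026.

[12] D. Alberts, M. R. Henzinger. Average-case analysis of dynamic graph algorithms. *Algorithmica*, 1998.

[13] U. Meir, A. Paz. Smoothed analysis of dynamic graph algorithms. arXiv:2502.13007, 2025.

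[14] S. Even, Y. Shiloach. An on-line edge-deletion problem. *J. ACM*, 1981.

[15] B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.

[16] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[18] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[19] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.

[20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.

[21] A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak, U. Stemmer. Dynamic algorithms against an adaptive adversary: generic constructions and lower bounds. *STOC*, 2022.
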